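\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lrank}{L_T^{(\mathrm{rank})}}

\title{Hold-and-Leak PL Mirror Descent:\\
Near-Optimal Rank Regret without Seeing Who Is Awake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sleeping experts for a learner that is \emph{rank-faithful} in the strictest sense. It commits to a ranking of the $N$ experts and is told only the first awake expert and that expert's loss. The awake set is never revealed. We give a single algorithm, taking $O(N\log N)$ time per round, whose regret against the \emph{rank benchmark} is $O(\sqrt{NT\ln(NT/\delta)})$ with probability $1-\delta$ whenever \emph{either} the availabilities \emph{or} the losses are stochastic, the other being chosen by an adaptive adversary. The rate is optimal up to the logarithm. Availability may be arbitrarily correlated across experts, although such a law cannot be learned from this feedback in polynomially many rounds. Conversely, if the environment may switch between just two availability laws and two loss vectors, then no algorithm has regret $\mathrm{poly}(N)\,T^{1-c}$. The main component is \emph{Hold-and-Leak Plackett--Luce Mirror Descent (HLPL)}. It uses no importance weights, satisfies a second-order bound, and extends to availability that depends on the learner's previous choice.
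\end{abstract}

\section{From Rank-Faithful Sleeping Experts}

\citet{zhang} asks for a sleeping-experts algorithm that is efficient, has second-order regret, and plays Plackett--Luce (PL) distributions, and proposes bandit feedback as a next step. A PL distribution can be executed by drawing a ranking in advance. This matters most when the awake set cannot be seen: a dispatcher who offers a job down a priority list learns who took it, but not who else would have. We ask when the rank benchmark can be matched in that situation.

\subsection{Rank-Faithful Play and Its Benchmarks}

For a ranking $\sigma\in S_N$ and a nonempty $E\subseteq[N]$, let $\sigma(E)$ be the first member of $E$ in $\sigma$. In round $t$ the learner picks a ranking $\sigma_t$. At the same time the environment picks a nonempty awake set $E_t$ and losses $\ell_t\in[0,1]^N$. The learner observes only
\[
I_t=\sigma_t(E_t)\qquad\text{and}\qquad \ell_t(I_t).
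\]
Its loss, the rank benchmark, and its regret are
\[
\widehat L_T=\sum_{t=1}^T\ell_t(I_t),\qquad
\Lrank=\min_{\sigma\in S_N}\sum_{t=1}^T\ell_t(\sigma(E_t)),\qquad
\mathrm{Reg}_T=\widehat L_T-\Lrank .
\]
Let $\F_t$ contain everything that happened before round $t$, together with the adversary's move in round $t$. The learner's fresh randomness in round $t$ is independent of $(\F_t,E_t,\ell_t)$. There are two classical regimes.
\begin{itemize}
\item[(A)] \emph{Stochastic availability.} The losses $\ell_t$ are $\F_t$-measurable and otherwise arbitrary. The set $E_t$ is independent of $\F_t$ and has an unknown law $D$, which may be any law on nonempty sets.
\item[(L)] \emph{Stochastic losses.} The set $E_t$ is $\F_t$-measurable and otherwise arbitrary. The losses satisfy $\E[\ell_t\mid\F_t]=\mu$ for an unknown vector $\mu$.
\end{itemize}
Under (A), put $q^\sigma(i)=\Pr_{E\sim D}[\sigma(E)=i]$. We also use the \emph{averaged benchmark}
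\begin{equation}\label{eq:avg}
\bar L_T=\min_\sigma\sum_{t=1}^T\langle q^\sigma,\ell_t\rangle
=\E_{E\sim D}\ \min_{i\in E}\sum_{t=1}^T\ell_t(i).
\end{equation}
The equality holds because sorting by cumulative loss is optimal for all $E$ at once.

\subsection{Regret Bounds When the Awake Set Is Revealed}

Under (L), ranking by confidence bounds is near-optimal and does not need to see $E_t$ \citep{kns}. Regime (A) with bandit feedback has proved harder. \citet{kmb} obtained regret of order $T^{4/5}$, and \citet{nv} of order $T^{2/3}$. \citet{sgv} obtained $\tilde O(N^2\sqrt T)$ when experts wake independently of one another, and $\tilde O(\sqrt{2^NT})$ for general $D$. \citet{sz} reached $\tilde O(\sqrt{NT})$ for general $D$ against an oblivious adversary. These algorithms for (A) observe $E_t$, and the last two use the observed sets to estimate the probability that each expert is played. \citet{gsd} relate the regimes through a notion of internal regret. We know of no earlier efficient algorithm with $\tilde O(\sqrt{NT})$ rank regret under both (A) and (L), even when $E_t$ is revealed.

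\subsection{Limits of the Fully Adversarial Setting}

Without a stochastic assumption, an efficient algorithm with low rank regret would learn DNF formulas \citep{ks}. Theorem~1 of \citet{zhang} is stated without such an assumption, and it does not hold in that generality. Take $N=3$ and any scores $s$ determined by the past. Among the pairs $(1,2),(2,3),(3,1)$, some $(i,j)$ has $s_i\le s_j$. Wake $\{i,j\}$, and give loss $0$ to $i$ and loss $1$ to $j$. PL play then has expected loss at least $T/2$. Each cyclic rotation of $(1,2,3)$ errs on only one of the three pairs, so some rotation loses at most $T/3$. The PL weights $(1,20^{-1},20^{-2})$ in that order lose at most $T/3+T/21$, so the regret is linear. We take our question from that paper, but use none of its bounds.

\subsection{Motivation for HLPL}

When $E_t$ is hidden, the probability of playing an expert is unknown, so importance weights are unavailable. For a product law one could try to estimate $N$ marginals. For a general law, learning the choice probabilities of all rankings takes superpolynomially many rounds (Proposition~\ref{prop:unlearnable}). HLPL does without them, in three steps.
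\begin{itemize}
\item \emph{Hold.} Charge each expert its last observed loss in every round until it is played again. The waiting time acts as the importance weight.
\item \emph{Leak.} These charges make the expert less likely to be played, which lengthens the wait and overcharges it. To compensate, let the held value decay.
\item \emph{Play PL.} Charging $h_i$ at learning rate $\eta$ lowers the probability of playing $i$ by at most a factor $e^{\eta h_i}$, whatever $D$ is. So the right decay rate is known even though the probability is not.
\end{itemize}
Holding the last observation comes from the Counting Asleep Times estimator of \citet{nv}, where the observation probability is constant and not under the learner's control. It is related to geometric resampling \citep{nb}. The leak plays the role of implicit exploration \citep{neu}. What is new is an analysis that survives when the observation probability is unknown and is moved by the held values themselves (Lemma~\ref{lem:hold} and identity~\eqref{eq:cons}).

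\section{Hold-and-Leak PL Mirror Descent (HLPL)}

\subsection{Algorithm}

For scores $s\in\R^N$, let $\mathrm{PL}(s)$ be the law of the ranking that sorts $s_i+G_i$ in decreasing order, where the $G_i$ are independent standard Gumbel variables. By the Gumbel-max identity, $\sigma(E)$ then has law
\[
p^s_E(i)=\frac{e^{s_i}\ind\{i\in E\}}{\sum_{j\in E}e^{s_j}} .
\]

\begin{algorithm}[h]
\caption{HLPL with learning rate $\eta$}\label{alg:hlpl}
\begin{algorithmic}
\State Start with scores $s_1=0$ and held values $h_1=0$ in $\R^N$.
\For{$t=1,2,\dots$}
\State Submit $\sigma_t\sim\mathrm{PL}(s_t)$, and receive $I_t$ and $\ell_t(I_t)$.
\State Set $x_t(I_t)=\ell_t(I_t)$, and $x_t(i)=h_t(i)$ for $i\ne I_t$. \Comment{Hold}
\State Set $h_{t+1}(i)=x_t(i)\exp(-2\eta x_t(i))$ for all $i$. \Comment{Leak}
\State Set $s_{t+1}=s_t-\eta h_{t+1}$. \Comment{Mirror step}
\EndFor
\end{algorithmic}
\end{algorithm}

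To cover both regimes we pair HLPL with the confidence-bound rule of \citet{kns}, which we call LCB. Given a parameter $\Lambda$, LCB sorts the experts in increasing order of $\hat\mu_i-\sqrt{\Lambda/n_i}$. Here $n_i$ and $\hat\mu_i$ are the number and the mean of the losses of $i$ seen in LCB's own rounds, and the index is $-\infty$ if $n_i=0$.

\begin{algorithm}[h]
\caption{One algorithm for both regimes, given $T$ and $\delta$}\label{alg:both}
\begin{algorithmic}
\State Set $\Lambda=\ln(10NT^2/\delta)$, $R=20\sqrt{NT\Lambda}$, $R_k=2^kR$ and $\rho_k=4^{-k}$.
\State Let $K$ be the largest $k\ge1$ with $R_k\le T$. If there is none, play arbitrarily.
\For{phase $k=1,\dots,K$, until $T$ rounds have been played}
\State Start a new copy of HLPL with $\eta_k=\sqrt{\Lambda/(N\rho_kT)}$, and set $Z=0$.
\For{each round $t$ of the phase}
\State Draw $c_t\sim\mathrm{Bernoulli}(\rho_k)$. Give the round to HLPL if $c_t=1$, and otherwise to LCB.
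\State Add $\big(\frac{c_t}{\rho_k}-\frac{1-c_t}{1-\rho_k}\big)\ell_t(I_t)$ to $Z$.
\State If $Z\ge8R_k$ and $k<K$, \emph{advance} to the next phase.
\State If $Z\le-R_k$, \emph{switch}: give all remaining rounds to a new HLPL with $\eta=\sqrt{\Lambda/(NT)}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection*{Implementation Notes}
Both algorithms store $O(N)$ numbers and sort once per round. A subroutine is updated only in the rounds given to it, and LCB is never restarted.

\subsection{Explicit Regret Bounds}

Write $Q_T=\sum_{t=1}^T\|\ell_t\|_2^2$, so that $Q_T\le NT$. Throughout, $\delta\in(0,1)$.

\begin{theorem}[Second-order regret with hidden availability]\label{thm:main}
Assume \textup{(A)}. Let $0<\eta\le1/10$ and $\Lambda=\ln(3N/\delta)$. With probability at least $1-\delta$, HLPL satisfies, for all $T$,
\[
\widehat L_T-\bar L_T\;\le\;\frac{3\Lambda}{\eta}+4\eta\,Q_T+5N\Lambda .
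\]
\end{theorem}

\begin{proof}[Proof sketch]
A supermartingale shows that no expert is charged much more than its true cumulative loss. Mirror descent has low regret on the charges within every set $E$ at once, and hence on average over $D$. Finally, an exact identity shows that the learner's true loss exceeds its charged loss only by what has leaked and what is still held. The leak is quadratic in the held values. Appendix~A has the full proof.
\end{proof}

\begin{corollary}[No tuning]\label{cor:free}
Assume \textup{(A)}, and let $\Lambda_T=\ln(3N/\delta)+\ln\ln(3T)$. A restarted version of HLPL that knows only $N$ and $\delta$ satisfies, with probability at least $1-\delta$ and for all $T$,
\[
\widehat L_T-\bar L_T=O\big(\sqrt{Q_T\Lambda_T}+N\Lambda_T\big).
\]
\end{corollary}

\begin{corollary}[Rank benchmark]\label{cor:rank}
Assume \textup{(A)}. With $\Lambda=\ln(3N/\delta)$ and $\eta=\min\{1/10,\sqrt{\Lambda/(NT)}\}$, HLPL has $\mathrm{Reg}_T=O(\sqrt{NT\Lambda})$ with probability at least $1-2\delta$.
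\end{corollary}

Thus the rate of \citet{sz} holds without any observation of the awake sets, with high probability, and against an adaptive adversary. The learner does not even need to know which regime it faces.

\begin{theorem}[Either regime]\label{thm:both}
If \textup{(A)} or \textup{(L)} holds, then with probability at least $1-\delta$ Algorithm~\ref{alg:both} satisfies
\[
\mathrm{Reg}_T\;\le\;200\sqrt{NT\ln(10NT^2/\delta)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Under (L), nothing beats LCB by much, so the algorithm never switches. The cost of sampling HLPL shrinks geometrically over the phases. Under (A), a phase advances only when LCB has beaten every fixed ranking by a wide margin. That margin pays for sampling HLPL less often in the next phase. Spending negative regret in this way follows \citet{ac} and \citet{corral}. Appendix~B has the full proof.
\end{proof}

HLPL also handles availability that reacts to the learner. In the \emph{staged model}, $[N]$ is partitioned into stages $A_1,\dots,A_H$, and $A_0=\{0\}$. Each $j\in A_k$ with $k<H$ has an unknown law $D_j$ on nonempty subsets of $A_{k+1}$. In round $t$, hidden sets $E_{t,j}\sim D_j$ are drawn independently of each other and of $\F_t$. The learner's single ranking selects the path
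\[
I_{t,0}=0,\qquad I_{t,k+1}=\sigma_t(E_{t,I_{t,k}})\quad(0\le k<H).
\]
The learner sees the path and the losses on it, and pays their sum. Losses are adversarial as in (A). The benchmark is $\bar L_T=\min_\sigma\sum_t\langle q^\sigma,\ell_t\rangle$, where $q^\sigma(i)$ is now the probability that the path of $\sigma$ contains $i$. We replace the hold and leak steps by
\begin{equation}\label{eq:staged}
x_t(I_{t,k})=\ell_t(I_{t,k})+h_t(I_{t,k+1}),\qquad
h_{t+1}(i)=x_t(i)\,e^{-2\eta x_t(i)-\eta H(H-1)} ,
\end{equation}
with $h_t(I_{t,H+1})=0$ and $x_t(i)=h_t(i)$ off the path. The first update is SARSA with step size one \citep{rn}. For $H=1$ this is Algorithm~\ref{alg:hlpl}.

\begin{theorem}[Choice-dependent availability]\label{thm:staged}
In the staged model, let $\Lambda=\ln(3N/\delta)$ and $\eta=H^{-1}\sqrt{\Lambda/(NT)}$. With probability at least $1-\delta$,
\[
\widehat L_T-\bar L_T\;\le\;7H^2\sqrt{NT\Lambda}+NH .
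\]
\end{theorem}

The proof is in Appendix~C.

\begin{remark}[Other comparators]
A PL distribution is a mixture of rankings, so every bound above also holds against PL comparators at any temperature. By \eqref{eq:avg}, and by Appendix~C in the staged model, $\bar L_T$ is also the value of the best fixed policy that \emph{does} see the awake sets.
\end{remark}

\begin{remark}[The second-order quantity]
$Q_T$ is an uncentered second moment, as in the analysis of Exp3. The variance in \citet{zhang} is centered within each round. With one observed loss per round, regret cannot scale with the within-round spread of the losses, even if all experts are awake \citep{gl}.
\end{remark}

\begin{remark}[Markov decision processes]
A layered MDP is the case of the staged model in which experts are state--action pairs and each awake set lists the actions of one state. Stochastic action sets \citep{sas} are another special case. For ordinary tabular MDPs with bandit feedback, regret $\mathrm{poly}(H)\,\tilde O(\sqrt{NT})$ was obtained recently \citep{kulkarni,levy,li}, with the optimal factor $H$ in the last of these papers. Theorem~\ref{thm:staged} does not improve the best bound in that case. Its point is that the states here are the awake sets, which may be exponentially many and are never observed.
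\end{remark}

\section{Minimax Lower Bounds}

Taking $E_t=[N]$ and independent Bernoulli losses satisfies both (A) and (L). So for $T\ge N\ge2$ the $\Omega(\sqrt{NT})$ bandit lower bound of \citet{exp3} applies, and Theorem~\ref{thm:both} is optimal up to its logarithm. Next we show that its hypothesis cannot be relaxed even to two laws and two loss vectors.

\begin{theorem}[Two laws and two loss vectors]\label{thm:lower}
Let $n=N-1\ge16$ and $T\le2^{\sqrt n}$. For every algorithm, of any running time, there are laws $D_+,D_-$, loss vectors $\ell^+,\ell^-$ and a fixed sequence of signs $y_t$ with the following property. If $E_t\sim D_{y_t}$ independently and $\ell_t=\ell^{y_t}$, then
\[
\E[\mathrm{Reg}_T]\;\ge\;\tfrac1{16}\,T^{\,1-2/\log_2n}-\tfrac14 .
\]
In particular, no bound $\mathrm{poly}(N)\,T^{1-c}$ with constant $c>0$ is achievable.
\end{theorem}

If $E_t$ is revealed, regret $O(N\sqrt{T\ln N})$ is achievable on all sequences, though inefficiently \citep{kns}. So hiding the awake set costs at most a logarithmic factor under (A) or (L), and a superpolynomial number of rounds in general.

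\begin{proposition}[The availability law cannot be learned]\label{prop:unlearnable}
Let $n=N-1=2^k$ with $k\ge1$. Suppose that, for every $D$, a procedure plays $T$ rounds under \textup{(A)} and then, with probability at least $2/3$, estimates all $q^\sigma(i)$ with error less than $1/(2n)$. Then $T\ge\frac16\binom nk=N^{\Omega(\log N)}$.
\end{proposition}

Both proofs hide a parity in the awake set, as in statistical-query lower bounds for conjunctions \citep{feldman}. They are in Appendix~D.

\section{Conclusion}

A learner that only posts a priority list can match the rank benchmark at nearly the ordinary bandit rate, provided that availability or losses are stochastic. It need not know which, and it need not learn the availability law. If both may change, no polynomial guarantee exists.

Three questions remain: (i) whether the logarithm in Theorem~\ref{thm:both} can be removed, (ii) whether $Q_T$ can be replaced by the variation of the losses around their time average, and (iii) whether $H^2$ in Theorem~\ref{thm:staged} can be reduced to $H$.

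\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2017)]{corral}
A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.

\bibitem[Auer and Chiang(2016)]{ac}
P.~Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.

\bibitem[Auer et~al.(2002)]{exp3}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.

\bibitem[Boutilier et~al.(2018)]{sas}
C.~Boutilier et~al. Planning and learning with stochastic action sets. \emph{IJCAI}, 2018.

\bibitem[Feldman(2009)]{feldman}
V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{FOCS}, 2009.

\bibitem[Gaillard et~al.(2023)]{gsd}
P.~Gaillard, A.~Saha, and S.~Dan. One arrow, two kills: A unified framework for achieving optimal regret guarantees in sleeping bandits. \emph{AISTATS}, 2023.

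\bibitem[Gerchinovitz and Lattimore(2016)]{gl}
S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. \emph{NeurIPS}, 2016.

\bibitem[Kanade and Steinke(2014)]{ks}
V.~Kanade and T.~Steinke. Learning hurdles for sleeping experts. \emph{ACM Trans. Comput. Theory}, 6(3), 2014.

\bibitem[Kanade et~al.(2009)]{kmb}
V.~Kanade, H.~B. McMahan, and B.~Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. \emph{AISTATS}, 2009.

\bibitem[Kleinberg et~al.(2010)]{kns}
R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80, 2010.

\bibitem[Kulkarni et~al.(2026)]{kulkarni}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

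\bibitem[Levy et~al.(2026)]{levy}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

\bibitem[Li and Tsuchiya(2026)]{li}
M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

\bibitem[Neu(2015)]{neu}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.

\bibitem[Neu and Bart\'ok(2016)]{nb}
G.~Neu and G.~Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{JMLR}, 17, 2016.

\bibitem[Neu and Valko(2014)]{nv}
G.~Neu and M.~Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. \emph{NeurIPS}, 2014.

\bibitem[Rummery and Niranjan(1994)]{rn}
G.~Rummery and M.~Niranjan. On-line Q-learning using connectionist systems. Technical report, University of Cambridge, 1994.

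\bibitem[Saha et~al.(2020)]{sgv}
A.~Saha, P.~Gaillard, and M.~Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. \emph{ICML}, 2020.

\bibitem[Schneider and Zimmert(2023)]{sz}
J.~Schneider and J.~Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. \emph{NeurIPS}, 2023.

\bibitem[Zhang(2025)]{zhang}
T.~Zhang. Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts. arXiv:2509.18138, 2025.

\end{thebibliography}

\appendix
\section*{Appendix: Detailed Proofs}

We use the Azuma--Hoeffding inequality and Ville's inequality. The latter says that a nonnegative supermartingale started at $1$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$.

\section*{Appendix A: Full Proof of Theorem~\ref{thm:main}}

\subsection*{A.1 Two facts about the PL geometry}

\begin{lemma}[Stability and regret on every set]\label{lem:pl}
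Let $h_1,h_2,\dots\in[0,\infty)^N$ and $s_t=-\eta\sum_{u\le t}h_u$. For every nonempty $E$ and all $i,t,T$,
\begin{align}
p_E^{s_{t+1}}(i)&\ge e^{-\eta h_{t+1}(i)}\,p_E^{s_t}(i),\label{eq:stab}\\
\sum_{t=1}^T\langle p_E^{s_t},h_t\rangle&\le\min_{j\in E}\sum_{t=1}^Th_t(j)+\frac{\ln N}\eta.\label{eq:md}
\end{align}
\end{lemma}

\begin{proof}
From $t$ to $t+1$, the numerator of $p_E(i)$ is multiplied by $e^{-\eta h_{t+1}(i)}$ and the denominator does not increase. This gives \eqref{eq:stab}.

The function $\Phi(s)=\ln\sum_{j\in E}e^{s_j}$ is convex with gradient $p^s_E$. With $s_0=0$, we get $\eta\langle p_E^{s_t},h_t\rangle\le\Phi(s_{t-1})-\Phi(s_t)$. Sum over $t$, and use $\Phi(0)\le\ln N$ and $\Phi(s_T)\ge\max_{j\in E}s_T(j)$.
\end{proof}

\subsection*{A.2 Held values do not overcharge}

\begin{lemma}[Hold lemma]\label{lem:hold}
Let $q_t\in(0,1]$ and $h_t,y_t\ge0$ be $\F_t$-measurable, with $h_1=0$. Let $x_t\ge0$ be $\F_{t+1}$-measurable. Suppose that, for all $t$,
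\begin{equation}\label{eq:hyp}
\E[x_t\mid\F_t]=q_ty_t+(1-q_t)h_t
\qquad\text{and}\qquad
\frac{h_{t+1}e^{\eta h_{t+1}}}{q_{t+1}}\le\frac{x_t}{q_t}.
\end{equation}
Then with probability at least $1-e^{-\Lambda}$, for all $T$,
\[
\sum_{t=1}^{T+1}h_t\le\sum_{t=1}^Ty_t+\frac\Lambda\eta .
\]
\end{lemma}

\begin{proof}
Let $a_t=h_t(1/q_t-1)\ge0$. This is the charge still expected from the current held value if $q_t$ and $h_t$ were frozen. Define
\[
M_t=(1+\eta a_t)\exp\Big(\eta\sum_{u<t}(h_{u+1}-y_u)\Big),\qquad M_1=1 .
\]
By $e^z(1-z)\le1$ and the second hypothesis,
\[
e^{\eta h_{t+1}}(1+\eta a_{t+1})
=e^{\eta h_{t+1}}(1-\eta h_{t+1})+\eta\,\frac{h_{t+1}e^{\eta h_{t+1}}}{q_{t+1}}
\le1+\eta\,\frac{x_t}{q_t}.
\]
The first hypothesis says that $\E[x_t/q_t\mid\F_t]=y_t+a_t$. Therefore
\[
\E\big[e^{\eta(h_{t+1}-y_t)}(1+\eta a_{t+1})\mid\F_t\big]
\le e^{-\eta y_t}(1+\eta y_t+\eta a_t)\le1+\eta a_t .
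\]
So $M_t$ is a nonnegative supermartingale. Apply Ville's inequality, and drop the factor $1+\eta a_{T+1}\ge1$.
\end{proof}

\subsection*{A.3 Concentration of the charged loss}

\begin{lemma}[Self-normalized upper tail]\label{lem:tail}
Let $X_t\ge0$ be bounded and $\F_{t+1}$-measurable. With probability at least $1-e^{-\Lambda}$, for all $T$,
\[
\sum_{t=1}^TX_t\le\sum_{t=1}^T\E[X_t\mid\F_t]+\frac\eta2\sum_{t=1}^TX_t^2+\frac\Lambda\eta .
\]
\end{lemma}

\begin{proof}
For $z\ge0$ we have $e^{z-z^2/2}\le1+z$. Hence $\E[e^{\eta X_t-\eta^2X_t^2/2}\mid\F_t]\le e^{\eta\E[X_t\mid\F_t]}$. Apply Ville's inequality to the resulting supermartingale.
\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{thm:main}}

By induction, $0\le h_{t+1}(i)\le x_t(i)\le1$. Put
\[
q_t(i)=\Pr[I_t=i\mid\F_t]=\E_{E\sim D}\,p_E^{s_t}(i),\qquad
W_T=\sum_{t=1}^{T+1}\|h_t\|_2^2 .
\]

\paragraph{The comparator.}
Suppose that $i$ is awake with positive probability, so that $q_t(i)>0$ for all $t$. We apply Lemma~\ref{lem:hold} to coordinate $i$ with $y_t=\ell_t(i)$. The first hypothesis is the definition of the hold step. For the second, average \eqref{eq:stab} over $E\sim D$ and suppress $i$:
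\[
\frac{h_{t+1}e^{\eta h_{t+1}}}{q_{t+1}}
\le\frac{h_{t+1}e^{2\eta h_{t+1}}}{q_t}
\le\frac{h_{t+1}e^{2\eta x_t}}{q_t}=\frac{x_t}{q_t}.
\]
The lemma also applies to the squares $(h_t^2,x_t^2,\ell_t^2)$. The first hypothesis holds for the same reason. For the second, multiply the last display by $h_{t+1}\le x_t$ and use $e^{\eta h_{t+1}^2}\le e^{\eta h_{t+1}}$.

If $i$ is never awake, then $h_t(i)=0$ throughout and both conclusions are trivial. So, outside an event of probability $2Ne^{-\Lambda}$, for all $i$ and $T$,
\begin{equation}\label{eq:opt}
\sum_{t=1}^Th_t(i)\le\sum_{t=1}^T\ell_t(i)+\frac\Lambda\eta,
\qquad W_T\le Q_T+\frac{N\Lambda}\eta .
\end{equation}

\paragraph{The charged loss.}
Average \eqref{eq:md} over $E\sim D$, and then use \eqref{eq:opt} and \eqref{eq:avg}. This gives $\sum_{t\le T}\langle q_t,h_t\rangle\le\bar L_T+2\Lambda/\eta$. Now apply Lemma~\ref{lem:tail} to $X_t=h_t(I_t)$. Outside one more event of probability $e^{-\Lambda}$,
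\begin{equation}\label{eq:charged}
\sum_{t=1}^Th_t(I_t)\le\bar L_T+\frac{3\Lambda}\eta+\frac\eta2W_T .
\end{equation}

\paragraph{The true loss.}
The hold step changes one coordinate, so $\|x_t\|_1-\|h_t\|_1=\ell_t(I_t)-h_t(I_t)$. Summing over $t$ gives the identity
\begin{equation}\label{eq:cons}
\widehat L_T=\sum_{t=1}^Th_t(I_t)+\sum_{t=1}^T\|x_t-h_{t+1}\|_1+\|h_{T+1}\|_1 .
\end{equation}
In each coordinate, since $\eta\le1/10$,
\[
x_t-h_{t+1}\le2\eta x_t^2\le2\eta e^{4\eta}h_{t+1}^2\le3\eta h_{t+1}^2 .
\]
Combining this with \eqref{eq:charged} and \eqref{eq:cons},
\begin{equation}\label{eq:master}
\widehat L_T-\bar L_T\le\frac{3\Lambda}\eta+4\eta W_T+N .
\end{equation}
The bound on $W_T$ in \eqref{eq:opt} finishes the proof. The total failure probability is at most $3Ne^{-\Lambda}=\delta$.\qed

\medskip
For later use, note that $W_T$ is known to the learner and that $W_T\le NT$.

\subsection*{A.5 Proofs of the corollaries}

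\begin{proof}[Proof of Corollary~\ref{cor:free}]
In epoch $r=1,2,\dots$ run a new copy of HLPL with $\eta_r=2^{-r}/(5N)$, and put $\Lambda_r=\ln(6Nr^2/\delta)$. End the epoch as soon as its own $W$ reaches $\Lambda_r/\eta_r^2$. Epochs start at stopping times. So \eqref{eq:opt} and \eqref{eq:master} hold in every epoch, except with probability $\sum_r\delta/(2r^2)\le\delta$.

In epoch $r$ we always have $W\le\Lambda_r/\eta_r^2+N$, so by \eqref{eq:master} its regret is at most $8\Lambda_r/\eta_r$. The benchmarks of the epochs sum to at most $\bar L_T$. Hence, if round $T$ lies in epoch $m$, then $\widehat L_T-\bar L_T\le16\Lambda_m/\eta_m$.

For $m=1$ this is $O(N\Lambda_1)$. For $m\ge2$, epoch $m-1$ was completed, so \eqref{eq:opt} gives
\[
\frac{\Lambda_{m-1}}{\eta_{m-1}^2}\le Q_T+\frac{N\Lambda_{m-1}}{\eta_{m-1}}
\le Q_T+\frac{\Lambda_{m-1}}{10\,\eta_{m-1}^2}.
\]
Thus $1/\eta_m\le2\sqrt{2Q_T/\Lambda_{m-1}}$. As $\Lambda_m\le2\Lambda_{m-1}$, the regret is $O(\sqrt{Q_T\Lambda_m})$. Finally, $Q_T\le NT$ forces $m\le1+\log_2T$, so $\Lambda_m=O(\ln(3N/\delta)+\ln\ln(3T))$.
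\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By Azuma--Hoeffding and a union bound over the rankings, with probability at least $1-\delta$,
\begin{equation}\label{eq:realized}
\Lrank\ge\min_\sigma\sum_{t=1}^T\E[\ell_t(\sigma(E_t))\mid\F_t]-\sqrt{\tfrac T2\ln(N!/\delta)} .
\end{equation}
Under (A) the minimum on the right is $\bar L_T$. If $T\ge N\Lambda$, combine this with Theorem~\ref{thm:main}. Otherwise $\mathrm{Reg}_T\le T\le\sqrt{NT\Lambda}$.
\end{proof}

\section*{Appendix B: Full Proof of Theorem~\ref{thm:both}}

\subsection*{B.1 Setup}

Let $B=\sqrt{NT\Lambda}$, so that $R=20B$. If $K$ does not exist, then $\mathrm{Reg}_T\le T<2R$. Otherwise $\rho_kT\ge400N\Lambda$ for all $k\le K$. In particular, all learning rates are at most $1/10$, and $N\le\sqrt{\rho_k}\,B$. Also $K\le\log_2T$.

Fix a phase $k$ and write $\rho=\rho_k$. For any initial segment of the phase, let
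\[
U=\sum_t\frac{c_t\,\ell_t(I_t)}{\rho},\qquad
U'=\sum_t\frac{(1-c_t)\,\ell_t(I_t)}{1-\rho}.
\]
Then $Z=U-U'$, and the learner's loss on the segment is
\begin{equation}\label{eq:split}
\rho U+(1-\rho)U'\;=\;U-(1-\rho)Z\;=\;U'+\rho Z .
\end{equation}

We need one tail bound. Suppose $X_t\in[0,1]$ and $\E[X_t\mid\F_t]\le\rho$ during the phase. For each choice of sign, with probability at least $1-e^{-\Lambda}$, every initial segment satisfies
\begin{equation}\label{eq:bern}
\pm\sum_t\big(X_t-\E[X_t\mid\F_t]\big)\le2\sqrt{\rho T\Lambda}.
\end{equation}
To see this, take $\theta=\sqrt{\Lambda/(\rho T)}\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional exponential moment of $\pm\theta(X_t-\E[X_t\mid\F_t])$ is at most $e^{\theta^2\rho}$. Ville's inequality then bounds the sum by $\theta\rho T+\Lambda/\theta$.

Taking $X_t=c_t$ shows that HLPL receives at most $3\rho T$ rounds of the phase. In phase $K$ this gives $Z\le U\le3T<8R_K$, because $2R_K>T$.

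In each regime the proof uses at most $5NT^2$ bad events of probability at most $e^{-\Lambda}$ each. Their total probability is at most $\delta/2$, and we assume that none occurs.

\subsection*{B.2 Stochastic availability}

The coin $c_t$ is independent of $E_t$, so the rounds given to one copy of HLPL form an instance of (A). Their number is random, but \eqref{eq:master} holds at all times; formally, we pad the instance with zero losses. Using $W\le3\rho NT$, we get for every $\sigma$ and every initial segment
\[
\rho U\le\sum_tc_t\langle q^\sigma,\ell_t\rangle+\frac{3\Lambda}{\eta_k}+12\eta_k\rho NT+N
\le\sum_tc_t\langle q^\sigma,\ell_t\rangle+16\sqrt\rho\,B .
\]
Apply \eqref{eq:bern} to $X_t=c_t\ell_t(i)$ for each $i$, average over $i\sim q^\sigma$, and divide by $\rho$:
\[
U\le\sum_t\langle q^\sigma,\ell_t\rangle+18\cdot2^kB\le\sum_t\langle q^\sigma,\ell_t\rangle+R_k .
\]

Let $\sigma$ attain $\bar L_T$. Define the excess of a phase as its loss minus $\sum_t\langle q^\sigma,\ell_t\rangle$ over its rounds. We use the middle expression in \eqref{eq:split}.
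\begin{itemize}
\item A phase $k$ that advances ends with $Z\ge8R_k$, and $1-\rho\ge3/4$. Its excess is at most $R_k-6R_k=-5R_k$.
\item The last phase, say $m$, has $Z>-R_m$ before its final round. It therefore ends with $(1-\rho)Z\ge-R_m-1$, and its excess is at most $2R_m+1$.
\end{itemize}
If $m\ge2$, the total excess is at most $-5R_{m-1}+4R_{m-1}+1\le0$. If $m=1$, it is at most $4R+1$. By \eqref{eq:master}, the rounds after a switch add at most $8B$. Hence $\widehat L_T\le\bar L_T+5R$.

\subsection*{B.3 Stochastic losses}

Let $m_t=\min_{i\in E_t}\mu_i$. Let $b_t$ be the expert that LCB's ranking would select in round $t$, and put $g_t=\mu_{b_t}-m_t\in[0,1]$. These quantities are $\F_t$-measurable.

By Azuma--Hoeffding for each expert and each sample size, $|\hat\mu_i-\mu_i|\le\sqrt{\Lambda/n_i}$ whenever $n_i\ge1$. The index of $b_t$ is at most that of the best awake expert, and so at most $m_t$. Hence $g_t\le2\sqrt{\Lambda/n_{b_t}}$ unless $n_{b_t}=0$. Summing over LCB's rounds and using Cauchy--Schwarz,
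\[
\sum_t(1-c_t)g_t\le N+4\sum_i\sqrt{\Lambda n_i}\le5B ,
\]
where the $n_i$ are the final counts.

Let $\rho(t)$ be the sampling rate in round $t$. Before any switch, put
\[
\xi_t=\frac{(1-c_t)(\ell_t(I_t)-g_t)}{1-\rho(t)}-m_t ,
\]
and put $\xi_t=0$ afterwards. These are martingale differences, each confined to an $\F_t$-measurable interval of length at most $4/3$. By Azuma--Hoeffding, their sum over every interval $J\subseteq[T]$ is at most $\sqrt{T\Lambda}$. So every interval $J$ before a switch satisfies
\begin{equation}\label{eq:lcb}
\sum_{t\in J}\frac{(1-c_t)\ell_t(I_t)}{1-\rho(t)}
\le\sum_{t\in J}m_t+\sqrt{T\Lambda}+\tfrac43\cdot5B
\le\sum_{t\in J}m_t+8B .
\end{equation}

Whatever HLPL submits, $\E[c_t\ell_t(I_t)\mid\F_t]\ge\rho m_t$. So \eqref{eq:bern} gives $U\ge\sum_tm_t-2^{k+1}B$ on every initial segment of phase $k$. With \eqref{eq:lcb}, this yields $Z\ge-(2^{k+1}+8)B>-R_k$. The algorithm therefore never switches.

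One round increases $Z$ by at most $1/\rho$. So each phase, including phase $K$, ends with $\rho Z\le8\cdot2^{-k}R+1$. Sum the last expression in \eqref{eq:split} over the phases, and apply \eqref{eq:lcb} with $J=[T]$:
\[
\widehat L_T\le\sum_{t=1}^Tm_t+8B+8R+K\le\sum_{t=1}^Tm_t+9R .
\]

\subsection*{B.4 Passing to the rank benchmark}

Inequality \eqref{eq:realized} holds in both regimes. The minimum in it equals $\bar L_T$ under (A) and $\sum_tm_t$ under (L). With $\delta/2$ in place of $\delta$, its error term is at most $B$. In both cases $\mathrm{Reg}_T\le10R$ with probability at least $1-\delta$.\qed

\section*{Appendix C: Full Proof of Theorem~\ref{thm:staged}}

Different stages use disjoint sets of Gumbel variables. So, given $\F_t$, the path is a Markov chain with kernel $P_t(j,i)=\E_{E\sim D_j}\,p_E^{s_t}(i)$. Let $q_t(i)$ be the probability that it visits $i$. Whether $q_t(i)>0$ does not depend on $t$. By induction, $h_{t+1}(i)\le x_t(i)\le H-k+1$ for $i\in A_k$.

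\paragraph{The comparator.}
Fix $i\in A_k$ with $q_t(i)>0$, and put
\[
y_t(i)=\ell_t(i)+\sum_jP_t(i,j)h_t(j),
\]
where the sum is absent if $k=H$. The Markov property gives the first hypothesis in \eqref{eq:hyp}. Apply \eqref{eq:stab} to every step of every path ending at $i$. There are at most $H-1$ earlier steps, each with held value at most $H$, so
\[
q_{t+1}(i)\ge q_t(i)\,e^{-\eta h_{t+1}(i)-\eta H(H-1)} .
\]
Together with \eqref{eq:staged} and $h_{t+1}(i)\le x_t(i)$, this gives the second hypothesis.

Write $S(i)=\sum_{t\le T}h_t(i)$ and $L(i)=\sum_{t\le T}\ell_t(i)$. By Lemma~\ref{lem:hold} and \eqref{eq:md}, outside an event of probability $Ne^{-\Lambda}$,
\[
S(i)\le L(i)+\E_{E\sim D_i}\min_{j\in E}S(j)+\frac{2\Lambda}\eta\qquad\text{for all }i .
\]
The middle term is absent on $A_H$. For unreachable $i$ the inequality is trivial, since $S(i)=0$.

Define $C(i)=L(i)+\E_{E\sim D_i}\min_{j\in E}C(j)$, with $C=L$ on $A_H$. Backward induction gives $S(i)\le C(i)+2(H-k+1)\Lambda/\eta$ on $A_k$. The recursion for $C$ is the Bellman equation for a policy that sees the awake sets and faces the losses $L$. Sorting all experts by $C$ attains every minimum in it. Hence $\bar L_T=\E_{E\sim D_0}\min_{j\in E}C(j)$.

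\paragraph{The learner.}
Apply Lemma~\ref{lem:tail} to $X_t=h_t(I_{t,1})$, and average \eqref{eq:md} over $D_0$. Outside one more event of probability $e^{-\Lambda}$,
\[
\sum_{t=1}^Th_t(I_{t,1})\le\bar L_T+\frac{(2H+2)\Lambda}\eta+\frac{\eta H^2T}2 .
\]
The updates \eqref{eq:staged} telescope along the path:
\[
\|x_t\|_1-\|h_t\|_1=\sum_{k=1}^H\ell_t(I_{t,k})-h_t(I_{t,1}).
\]
So \eqref{eq:cons} holds with $I_{t,1}$ in place of $I_t$. Each coordinate leaks at most $\eta H(2H+H(H-1))\le2\eta H^3$ per round, and $\|h_{T+1}\|_1\le NH$. Therefore
\[
\widehat L_T-\bar L_T\le\frac{4H\Lambda}\eta+3\eta H^3NT+NH .
\]
Substituting the value of $\eta$ completes the proof.\qed

\section*{Appendix D: Full Proofs of the Lower Bounds}

\paragraph{Construction.}
There are $n$ ordinary experts, forming the set $[n]$, and one expert $a$ that is always awake. Under $D_0$, each ordinary expert is awake independently with probability $1/2$. Let $S$ be a uniformly random $k$-subset of $[n]$. Let $D_+$ and $D_-$ be $D_0$ conditioned on $|E\cap S|$ being even and odd, respectively. Under either law, any set of ordinary experts that does not contain all of $S$ wakes uniformly at random. The equal mixture of the two laws is $D_0$.

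\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lceil2\log_2(2T)/\log_2n\rceil$. The hypotheses give $k\le(\sqrt n+1)/2+1\le\sqrt n$, and so $\binom nk\ge(n/k)^k\ge n^{k/2}\ge2T$.

Ordinary experts always have loss $1/2$. Let $\ell^+(a)=0$ and $\ell^-(a)=1$, and draw the signs $y_t$ independently and uniformly. We compare this environment with the \emph{null} environment, in which $E_t\sim D_0$ independently of $y_t$.

Let $P$ be the set of experts that a submitted ranking places before $a$. Call a round a \emph{hit} if $S\subseteq P$ and $a$ is selected. Fix $S$ and the past.
\begin{itemize}
\item If $S\not\subseteq P$, then $E_t\cap P$ is uniform and independent of $y_t$. The feedback has its null law, and the expected loss is $1/2$.
\item If $S\subseteq P$, then $I_t$ still has its null law, because the mixture of $D_+$ and $D_-$ is $D_0$. A hit has probability $2^{-|P|}\le2^{-k}$. It forces $y_t=+$, and hence loss $0$. Every other outcome has loss $1/2$.
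\end{itemize}
So if $G$ is the number of hits, then $\E[\widehat L_T]=T/2-\E[G]/2$.

The same two cases show that, for each $S$, every transcript without a hit has the same probability as in the null environment. There the transcript is independent of $S$. For a fixed $P$, the probability of a hit in the null environment is
\[
2^{-|P|}\binom{|P|}k\Big/\binom nk\le1\Big/\binom nk .
\]
Hence $\Pr[G\ge1]\le T/\binom nk\le1/2$. After the first hit, each round is a hit with conditional probability at most $2^{-k}$. So $\E[G]\le\frac12(1+2^{-k}T)$.

A ranking with $P=S$ has expected total loss $T/2-2^{-k-1}T$. Therefore
\[
\E[\mathrm{Reg}_T]\ge2^{-k-2}T-\tfrac14
\ge\tfrac T8(2T)^{-2/\log_2n}-\tfrac14
\ge\tfrac1{16}T^{1-2/\log_2n}-\tfrac14 .
\]
Some fixed choice of $S$ and $(y_t)$ attains this average. For the last claim of the theorem, take $T=N^C$ with $C$ a large constant and let $N\to\infty$.
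\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unlearnable}]
Set all losses to zero. A ranking with $P=S$ selects $a$ with probability $1/n$ under $D_0$ and $2/n$ under $D_+$. So the event that the output is accurate for $D_0$ has probability at least $2/3$ under $D_0$, and at most $1/3$ under $D_+$ for every $S$.

We couple the two runs. In a submitted ranking, let $j$ be the number of ordinary experts that precede the last member of $S$. These $j$ experts wake uniformly under both laws, and they determine the feedback unless all of them are asleep. So a round breaks the coupling with probability at most $2^{-j}$.

In the run under $D_0$, the ranking is independent of $S$, and $j$ takes the value $r$ with probability $\binom r{k-1}/\binom nk$. Since $\sum_{r\ge0}\binom r{k-1}2^{-r}=2$, the runs differ with probability at most $2T/\binom nk$. This must be at least $1/3$.
\end{proof}

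\begin{remark}[Joint stationarity is not enough]
For fixed $S$ and random signs, the pairs $(E_t,\ell_t)$ in the proof of Theorem~\ref{thm:lower} are i.i.d. So the lower bound also holds for an i.i.d.\ environment in which the losses depend on the current awake set.
\end{remark}

\end{document}
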